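\documentclass[english,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\btau}{\bm{\tau}}
\DeclareMathOperator{\PW}{PW}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\Res}{Res}
\allowdisplaybreaks

\title{The Resolution Limit of a Square Aperture Is\\
Three Rayleigh Lengths in the $\ell_1$ Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

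\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of arbitrarily many point sources in the plane from their $N\times N$ lowest trigonometric moments, when the $\ell_1$ distance between any two sources is at least $\alpha/N$. On the line, the Fisher information matrix (FIM) of this problem is known to be stable above $\alpha=2$. We prove that, in the plane, its smallest eigenvalue is bounded below independently of $N$ and of the sources if and only if $\alpha>3$. The same threshold governs global Lipschitz stability, and below it two disjoint sets of unit-amplitude sources can have identical moments. We also prove that no Beurling--Selberg type minorant certifies stability just above the threshold. The proof studies instead the complex curve on which all the bandlimited functions that vanish at the sources are forced to vanish. The threshold is exact, but the stability constant is not explicit.
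\end{abstract}

\section{Introduction}

How far apart must point sources be for a bandlimited instrument to resolve them stably, however many they are? Ferreira Da Costa and Mitra~\cite{FM} proposed to answer this question through the Fisher information matrix (FIM). They call the problem stable when the smallest eigenvalue of the FIM stays away from zero as the number of moments grows. On the line, they proved stability at a separation of $3.54$ Rayleigh lengths and conjectured that $2$ is the threshold. Hockmann~\cite{H} proved stability above $2$.

Images and planar arrays are two-dimensional, and in two dimensions the known necessary and sufficient separations do not match. The best sufficient conditions come from bandlimited minorants of the aperture, while the necessary ones come from lattices. This paper closes the gap for the square aperture, with separation measured in the dual norm, which is the $\ell_1$ norm. The threshold is $3$. The lattices turn out to be the worst case, and the minorants are provably not sharp. We know of no earlier exact threshold for the FIM in dimension two.

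\subsection{Contributions and Organization of the Paper}

Section~\ref{sec:stab} presents the model, the earlier bounds and the two main results. Theorem~\ref{thm:fim} gives the threshold for the FIM, and Theorem~\ref{thm:global} gives the same threshold for the nonlinear inverse problem. Both are reduced to Lemma~\ref{lem:cond}, a lower bound on the moments of a distribution carried by two separated sets.

Section~\ref{sec:band} shows that minorants cannot prove this lemma (Proposition~\ref{prop:barrier}). It then derives the lemma from a rank estimate (Proposition~\ref{prop:rank}): with half of the bandwidth, more than half of the interpolation conditions are stably independent. Section~\ref{sec:rank} proves the rank estimate, and Section~\ref{sec:concl} concludes.

\subsection{Notation and Definitions}

The Fourier transform is $\widehat g(\xi)=\int g(z)e^{-2\pi i\xi\cdot z}dz$, and the \emph{spectrum} of $g$ is the support of $\widehat g$. We write $\PW(s,u)$ for the functions in $L_2(\R^2)$ with spectrum in $[-\frac s2,\frac s2]\times[-\frac u2,\frac u2]$. They are entire functions of $z=(x,y)\in\C^2$.

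The \emph{lower density} of a discrete set $A\subset\C$ is $\liminf_{R\to\infty}\#\{x\in A:|x|\le R\}/(2R)$. We will use the following consequence of Jensen's formula.
\begin{itemize}
\item[(J)] The zeros of a nonzero bounded function on $\R$ with spectrum in $[-\frac s2,\frac s2]$, counted in $\C$ with multiplicity, have lower density at most $s$.
\end{itemize}

A \emph{packing} is a subset of $\R^2$ whose points are at mutual $\ell_1$ distances at least $1$. The translates of
\[
\Diamond=\{(x,y)\in\R^2:|x|+|y|<\tfrac12\}
\]
by the points of a packing are disjoint and have area $\frac12$. Hence a packing has at most $2$ points per unit area on average.

Let $N=2n+1\ge3$ and $\mathcal K=\{-n,\dots,n\}^2$. For $\tau\in\T^2=(\R/\Z)^2$, define the unit vectors
\[
\bm v_0(\tau)=N^{-1}\big(e^{-2\pi ik\cdot\tau}\big)_{k\in\mathcal K},\quad
\bm v_j(\tau)=C_N\,\partial_j\bm v_0(\tau),
\]
where $j=1,2$ and $C_N^2=3/(\pi^2(N^2-1))$. Given $\btau=(\tau_1,\dots,\tau_r)$, the matrix $\bm V_j(\btau)$ has columns $\bm v_j(\tau_\ell)$, and $\bm W(\btau)=[\bm V_0,\bm V_1,\bm V_2]$ is the sensitivity matrix. The wrap-around $\ell_1$ distance on $\T^2$ is written $|\tau-\tau'|_1$, and $\Delta(\btau)=\min_{\ell\ne\ell'}|\tau_\ell-\tau_{\ell'}|_1$.

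\section{The Stability of Planar Super-Resolution}\label{sec:stab}

\subsection{Signal Model}

Sources with positions $\btau$ and amplitudes $\bm c\in\C^r$ are observed through
\[
\bm y=\bm V_0(\btau)\bm c+\bm w,
\]
where $\bm w$ is white Gaussian noise of variance $\sigma^2$. With the conventions of~\cite{FM}, the FIM of the amplitudes and of the normalized positions $\btau/C_N$ is
\begin{equation}\label{eq:fim}
\bm J=\sigma^{-2}\diag(\bm 1,\bm c,\bm c)^{\mathsf H}\,\bm W^{\mathsf H}\bm W\diag(\bm 1,\bm c,\bm c).
\end{equation}

The projection of the aperture on a Euclidean unit vector $v$ has width $N\|v\|_1$. So $N|\tau-\tau'|_1$ is the distance between two sources measured in Rayleigh lengths of the direction that joins them. The $\ell_1$ norm is to the square what the Euclidean norm is to the circular pupil; see also~\cite{Li} for this duality.

\subsection{Stability of Super-Resolution and Resolution Limits}

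On the line, sharp thresholds follow from Ingham's inequality~\cite{Ing} and from Beurling--Selberg functions~\cite{Moi}. Minorants with faster decay give the stability of the FIM~\cite{FM,H} and Lipschitz stability~\cite{Die,HK1} above two Rayleigh lengths.

In the plane, minorants were constructed in~\cite{KMPO,Die,HK1,HK2,Li}. For the disc $\|k\|_2\le n$ and Euclidean separation $q$, Chen and Moitra~\cite{CM} showed that $nq\ge\sqrt{4/3}\approx1.15$ is necessary. Hockmann and Kunis~\cite{HK2} showed that $nq>j_{1,1}/\pi\approx1.22$ is sufficient, where $j_{1,1}$ is the first positive zero of the Bessel function $J_1$. Hockmann~\cite{H} obtained the same sufficient condition for the FIM. His is the closest result to ours: applied to the disc inscribed in $\mathcal K$, it gives stability for $N\Delta(\btau)>3.45$ and large $N$. Diederichs treated the square directly at $\ell_\infty$ separation $2/(n+1)$; see~\cite[Thm.~3.5]{HK1}. Guarantees for total variation minimization~\cite{CF} require larger separations.

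\subsection{Stability of the Fisher Information Matrix}

\begin{definition}[Stability, after~\cite{FM}]\label{def:stab}
The FIM is \emph{stable} for the separation parameter $\alpha$ if there is $C(\alpha)>0$ such that $\lambda_{\min}(\bm J)\ge\sigma^{-2}C(\alpha)$ for every odd $N\ge\max(\alpha,3)$ and every set of sources with $N\Delta(\btau)\ge\alpha$ and $\min_\ell|c_\ell|\ge1$.
\end{definition}

By~\eqref{eq:fim}, this is equivalent to $\sigma_{\min}(\bm W)^2\ge C(\alpha)$. It means that the Cram\'er--Rao bound of every unit linear form of the parameters is at most $\sigma^2/C(\alpha)$.

\begin{theorem}[Exact Threshold]\label{thm:fim}
For $N\times N$ moments and $\ell_1$ separation, the FIM is stable if and only if $\alpha>3$.
\end{theorem}

The FIM only compares a signal with its infinitesimal perturbations. The next result compares any two signals $(\btau,\bm c)$ and $(\btau',\bm c')$, which may have different numbers of sources. Suppose that both have separation at least $\alpha/N$, and call $\ell$ and $\ell'$ \emph{matched} if $N|\tau_\ell-\tau'_{\ell'}|_1<\alpha/4$. A source has at most one match. Define the squared error
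\begin{align*}
\mathcal E={}&\sum_{\text{matched}}\Big(|c_\ell-c'_{\ell'}|^2+N^2|c'_{\ell'}|^2\,|\tau_\ell-\tau'_{\ell'}|_1^2\Big)\\
&+\sum_{\text{unmatched}}|c_\ell|^2+\sum_{\text{unmatched}}|c'_{\ell'}|^2 .
\end{align*}

\begin{theorem}[Global Stability]\label{thm:global}
If $\alpha>3$, there is $C(\alpha)>0$ such that
\[
\|\bm V_0(\btau)\bm c-\bm V_0(\btau')\bm c'\|_2^2\ge C(\alpha)\,\mathcal E
\]
for every odd $N\ge\alpha$ and any two signals with $N\Delta(\btau)\ge\alpha$ and $N\Delta(\btau')\ge\alpha$. No such constant exists if $\alpha\le3$. If $\alpha<3$, then for infinitely many $N$ there are two disjoint sets of unit-amplitude sources, each with separation at least $\alpha/N$, that have the same moments.
\end{theorem}

In particular, for $\alpha>3$, any separated signal that fits $\bm y$ at least as well as the true one has $\mathcal E\le4\|\bm w\|_2^2/C(\alpha)$.

\subsection{Proof of Theorems~\ref{thm:fim} and~\ref{thm:global}}

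Differences of signals and derivatives of signals can be treated together.

\begin{definition}[Configuration]\label{def:conf}
A \emph{configuration} $Z$ consists of two packings $\Lambda,\Lambda'$ and a set of \emph{pairs} $(\lambda,\lambda')\in\Lambda\times\Lambda'$. Each pair is written $\lambda'=\lambda+hv$ with $0\le h\le\frac14$ and $\|v\|_1=1$, and $v$ is recorded even if $h=0$. Points $\lambda\in\Lambda$ and $\lambda'\in\Lambda'$ that do not form a pair are at $\ell_1$ distance at least $\frac14$.

The \emph{nodes} are the elements of the disjoint union of $\Lambda$ and $\Lambda'$. A \emph{cell} is a pair or an unpaired node. Each node $\nu$ carries the functional $L_\nu f=f(\nu)$, except that the second node of a pair carries the divided difference
\[
L_{\lambda'}f=\int_0^1\partial_vf(\lambda+shv)\,ds .
\]
\end{definition}

Configurations form a compact metrizable space under local convergence of the nodes, pairs and directions. Let $\cS_Zf=(L_\nu f)_\nu$. By the Plancherel--P\'olya inequality, $\cS_Z$ is bounded from $\PW(s,u)$ to $\ell_2$, uniformly in $Z$.

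\begin{lemma}[Conditioning]\label{lem:cond}
Let $\alpha>3$. There is $C(\alpha)>0$ with the following property. Let $N\ge\alpha$ be odd and $P=N/\alpha$. Let the configuration $Z$ and the coefficients $T_\nu\in\C$ be $P\Z^2$-periodic. Then, with $\nu$ ranging over one period,
\[
\frac1{N^2}\sum_{k\in\mathcal K}\Big|\sum_\nu T_\nu L_\nu\big(e^{-2\pi ik\cdot z/P}\big)\Big|^2\ge C(\alpha)\sum_\nu|T_\nu|^2 .
\]
\end{lemma}

\emph{Sufficiency.} Let $\alpha>3$. Lift the sources to $\R^2$ and dilate by $P$, so that each signal is carried by a periodic packing. For Theorem~\ref{thm:global}, let the pairs be the matched sources. Then
\[
cf(\lambda)-c'f(\lambda')=(c-c')L_\lambda f-c'hL_{\lambda'}f
\]
with $h=N|\tau-\tau'|_1/\alpha$, and Lemma~\ref{lem:cond} gives the inequality.

For Theorem~\ref{thm:fim}, the matrix $\bm W^{\mathsf H}\bm W$ is real because $\mathcal K=-\mathcal K$. So it suffices to bound $\|\bm W\bm u\|_2$ below for real $\bm u$. At each source, the two derivative coefficients of $\bm u$ then form a multiple of a real direction $v$. Apply Lemma~\ref{lem:cond} with $\Lambda=\Lambda'$ and $h=0$, noting that $C_NP$ is bounded below in terms of $\alpha$.

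\emph{Necessity for $\alpha<3$.} Let $m$ be even and $N=3m-1$. The lattice
\[
\Gamma=\Big\{\tfrac1{4m}(2i+3j,\;2i-j):i,j\in\Z\Big\}
\]
contains $\Z^2$. Its points have $\ell_1$ norm $\max(|i+j/2|,|j|)/m$. Placing unit sources on $\Gamma/\Z^2$ therefore gives $N\Delta=3-1/m$. Their moment of order $k$ vanishes unless $k_1+k_2=2mp$ and $3k_1-k_2=4mq$ for some integers $p,q$. For such $k$,
\[
\|k\|_\infty=m\big(|p|+|q-p/2|\big),
\]
which is at least $3m/2>n$ if $p\ne0$. So the only nonzero observed moments have $k_1+k_2=0$, and translating all sources by $(s,s)$ does not change the data. This gives disjoint indistinguishable signals, and differentiating in $s$ shows that $\bm J$ is singular.

\emph{Necessity for $\alpha=3$.} Ingham~\cite{Ing} showed that his inequality fails at the critical length. That is, for each $\varepsilon>0$ there are finitely many reals $s_j$ at mutual distances at least $1$, and coefficients with $\sum\gamma_j^2=1$, such that
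\[
g(q)=\sum_j\gamma_je^{-2\pi iqs_j}\quad\text{has}\quad\int_{-1/2}^{1/2}|g|^2<\varepsilon .
\]
The $\gamma_j$ can be taken real, since the Gram matrix is real. Put a source of amplitude $\gamma_j$ at $\frac3{2N}(l+s_j,\,l-s_j)$ for $1\le l\le M$. Then $N\Delta\ge3$ for large $N$. Differentiate the data under the translation by $\frac{3s}{2N}(1,1)$, and divide the squared norm of the derivative by $M$. Use the frequency coordinates
\begin{equation}\label{eq:pq}
p=\tfrac12(\xi_1+\xi_2),\qquad q=\tfrac12(\xi_1-\xi_2),
\end{equation}
in which $\|\xi\|_\infty=|p|+|q|$. As $N\to\infty$, the result tends to
\[
\frac29\iint_{|p|+|q|\le\frac32}4\pi^2p^2\,\frac1M\Big|\sum_{l=1}^Me^{-2\pi ilp}\Big|^2|g(q)|^2\,dp\,dq .
\]
By Fej\'er's theorem this tends to $\frac{16\pi^2}9\int_{-1/2}^{1/2}|g|^2$ as $M\to\infty$. Hence neither $\sigma_{\min}(\bm W)$ nor the constant of Theorem~\ref{thm:global} is bounded below. \qed

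\section{Relationship with Bandlimited Interpolation}\label{sec:band}

\subsection{Minorants Do Not Reach the Threshold}

The planar version of the minorant set of~\cite{FM} is the set $\mathcal M_\alpha$ of real continuous functions $\cX$ with the following properties:
\begin{enumerate}
\item $(1+\|\xi\|_2^2)\cX\in L_1(\R^2)$;
\item the spectrum of $\cX$ lies in the unit $\ell_1$ ball;
\item $\cX$ minorizes the indicator of $[-\frac\alpha2,\frac\alpha2]^2$.
\end{enumerate}
Poisson summation, as in~\cite{FM,H}, bounds $\bm W^{\mathsf H}\bm W$ below by rescaled copies of the $3\times3$ matrix of moments of $\cX$ up to order two. This bound is positive only if $\int\|\xi\|_2^2\cX>0$. The next obstruction is similar in spirit to the rigidity of box minorants found in~\cite{CEGK}.

\begin{proposition}[Barrier for Minorants]\label{prop:barrier}
There is $\alpha_0>3$ such that $\int\|\xi\|_2^2\cX\le0$ for all $\cX\in\mathcal M_{\alpha_0}$.
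\end{proposition}

\begin{proof}
Otherwise take $\cX_j\in\mathcal M_{\alpha_j}$ with $\alpha_j\downarrow3$, with positive second moments, and with $\int\|\xi\|_2^2|\cX_j|=1$. Since $\|\cX_j\|_\infty\le2\|\cX_j\|_1$, the $\cX_j$ are bounded in $L_1$. A subsequence converges locally uniformly to some $\cX$. The positive part of $\|\xi\|_2^2\cX_j$ has mass at least $\frac12$ in a fixed square, so $\cX\ne0$. Fatou's lemma gives $\int\|\xi\|_2^2\cX\ge0$.

In the coordinates~\eqref{eq:pq}, $\cX$ has spectrum in $[-1,1]^2$, and $\cX\le0$ where $|p|+|q|\ge\frac32$. Poisson summation gives
\[
\iint p^2\cX\,dp\,dq=\sum_{p\in\Z}\;\sum_{q\in\Z+\frac12}p^2\cX(p,q)\le0,
\]
and likewise with $p$ and $q$ exchanged. So every term of both sums vanishes.

For an integer $p$ with $|p|\ge2$, the function $\cX(p,\cdot)$ is nonpositive and has integral $\sum_{q\in\Z+1/2}\cX(p,q)=0$. Thus $\cX$ and its gradient vanish on these lines, and likewise on the lines $q\in\Z$, $|q|\ge2$. The zeros of $\cX(\pm1,\cdot)$ then have lower density at least $3$, so $\cX(\pm1,\cdot)=0$ by (J). The sign condition gives $\partial_p\cX(\pm1,q)=0$ for $|q|>\frac12$, hence for all $q$.

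Consequently $p^2\cX(\cdot,q)$ is integrable, has spectrum in $[-1,1]$, and has a double zero at every integer. It is a multiple of $\sin^2\pi p$, hence zero. This contradicts $\cX\ne0$.
\end{proof}

\subsection{A Rank Estimate at Half of the Bandwidth}

Our replacement for a minorant is the following estimate, which is proved in Section~\ref{sec:rank}.

\begin{proposition}[More Than Half of the Rank]\label{prop:rank}
For each $t>\frac32$ there are $\gamma,s_0>0$ with the following property. For every finite configuration $Z$ with $m$ nodes, the restriction of $\cS_Z$ to $\PW(t,t)$ has at least $(\frac12+\gamma)m$ singular values that are at least $s_0$.
\end{proposition}

The fraction $\frac12$ matters for this reason. A distribution $T$ that is invisible at bandwidth $2t$ satisfies $T(|f|^2)=0$ on $\PW(t,t)$. A nondegenerate Hermitian form cannot vanish on a subspace of more than half of the dimension. The next lemma makes this precise.

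\begin{lemma}[No Spectral Gap]\label{lem:gap}
Let $\alpha>3$ and let $T=\sum_\nu T_\nu L_\nu$ be carried by a configuration, with $T_\nu$ of at most polynomial growth. If $T$ annihilates every Schwartz function with spectrum in $(-\frac\alpha2,\frac\alpha2)^2$, then all the $T_\nu$ are zero.
\end{lemma}

\begin{proof}
Suppose not, and fix $t\in(\frac32,\frac\alpha2)$. Taking real or imaginary parts, we may assume that the $T_\nu$ are real. Multiply $T$ by a real Schwartz function with small spectrum that does not vanish at the nodes of some nonzero cell. By the Leibniz rule, the product has the same form and has rapidly decreasing coefficients, not all zero. We call it $T$ again. It satisfies $T(|f|^2)=0$ for all $f\in\PW(t,t)$.

On a pair, put $f_0=L_\lambda f$ and $f_1=L_{\lambda'}f$, so that $f(\lambda')=f_0+hf_1$. If the pair has coefficients $T_0,T_1$, its contribution to $T(|f|^2)$ is the Hermitian form in $(f_0,f_1)$ with matrix
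\begin{equation}\label{eq:block}
\begin{pmatrix}T_0&T_1\\T_1&hT_1\end{pmatrix}.
\end{equation}
Thus $\langle\bm M\cS_Zf,\cS_Zf\rangle=0$ on $\PW(t,t)$, where $\bm M$ is real symmetric with one diagonal block per cell.

\emph{Choice of a level.} Take $\gamma,s_0$ from Proposition~\ref{prop:rank}. Choose $\varepsilon>0$ with $(\frac12+\gamma)(1-\varepsilon)>\frac12+\varepsilon$, and let $\kappa>0$ be small. Let $m(\theta)$ count the eigenvalues of $\bm M$ of modulus greater than $\theta$. By rapid decrease, $m(\theta)$ grows more slowly than any power of $1/\theta$. Hence there is $\theta$ such that
\[
m:=m(\theta)\ge1,\qquad m(\kappa\theta)\le(1+\varepsilon)m .
\]
Call an eigenvalue \emph{large} if its modulus exceeds $\theta$, \emph{small} if its modulus is at most $\kappa\theta$, and \emph{intermediate} otherwise. There are at most $\varepsilon m$ intermediate eigenvalues. Let $\Pi$ be the spectral projection for the large ones.

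\emph{A finite subconfiguration.} We build $Z'$ by keeping every cell whose eigenvalues are all large, and one node from each pair that has a large eigenvalue $\mu$ and a small one. For such a pair, the determinant of~\eqref{eq:block} gives
\[
|T_1|\,|T_1-hT_0|\le\kappa\mu^2 .
\]
So one of the two factors is at most $\sqrt\kappa|\mu|$. Accordingly, the block is within $O(\sqrt\kappa|\mu|)$ of $T_0(1,0)^\top(1,0)$ or of $T_0(1,h)^\top(1,h)$. Its leading eigenvector is then within $O(\sqrt\kappa)$ of the direction $(1,0)$ or $(1,h)$. We keep $\lambda$ in the first case and $\lambda'$ in the second, as an unpaired node.

The configuration $Z'$ has at least $(1-\varepsilon)m$ nodes, and
\[
\|\Pi\cS_Zf\|\ge\tfrac12\|\cS_{Z'}f\|-C\sqrt\kappa\,\|f\|,
\]
where $C$ depends only on $t$. For small $\kappa$, Proposition~\ref{prop:rank} gives a subspace of dimension at least $(\frac12+\gamma)(1-\varepsilon)m$ on which $\|\Pi\cS_Zf\|\ge\frac{s_0}4\|f\|$.

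\emph{Contradiction.} Changing the sign of $T$ if necessary, at most $m/2$ large eigenvalues are negative. By the choice of $\varepsilon$, the subspace contains some $f\ne0$ such that $\cS_Zf$ is orthogonal to the eigenvectors of these eigenvalues and of the intermediate ones. Then
\[
0=\langle\bm M\cS_Zf,\cS_Zf\rangle\ge\theta\big(s_0^2/16-\kappa\|\cS_Z\|^2\big)\|f\|^2,
\]
which is positive for small $\kappa$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cond}}

We use weak limits of translates, in the manner of Beurling~\cite{Beu}. Let $\widehat\psi$ be smooth, positive on $(-\frac\alpha2,\frac\alpha2)^2$ and zero elsewhere. The function $g=\psi*T$ is periodic, and its frequencies $k/P$ have $k\in\mathcal K$. By Parseval's identity, the integral of $|g|^2$ over a period is at most a constant times the left side of the inequality to be proved.

If the lemma fails, there is thus a sequence of nonzero periodic examples with $\int|g|^2\le\varepsilon\sum|T_\nu|^2$ over a period, where $\varepsilon\downarrow0$. Let $\omega(z)=(1+\|z\|_1)^{-3}$ and
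\[
B_\nu=\sum_{\nu'}\omega(\nu'-\nu)|T_{\nu'}|^2+\frac1\varepsilon\int_{\R^2}\omega(z-\nu)|g(z)|^2dz,
\]
where $\nu'$ ranges over all the nodes in the plane. The sums $\sum_\nu\omega(z-\nu)$ are uniformly bounded. Unfolding therefore gives $\sum B_\nu\le C\sum|T_\nu|^2$ over a period. So some node has $T_\nu\ne0$ and $B_\nu\le C|T_\nu|^2$.

Move this node to the origin and normalize $T_\nu=1$. The coefficients now obey a common polynomial bound, and $g\to0$ locally in $L_2$. Along a subsequence, the configurations and the coefficients converge. The limit $T$ has a coefficient equal to $1$ and satisfies $\psi*T=0$. This contradicts Lemma~\ref{lem:gap}. \qed

\section{Proof of Proposition~\ref{prop:rank}}\label{sec:rank}

The plan is modeled on a dichotomy from algebraic geometry, found in the theory of Cayley--Bacharach sets~\cite{EGH} and in Reider's theorem~\cite{Rei}: too few points cannot impose dependent conditions unless many of them lie on a curve. That statement concerns exact dependence among finitely many points and gives no uniform bound. We prove a version for stationary random configurations, and combine it with a sharp bound on the number of separated points that a real curve can carry.

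\subsection{Mean Dimension}

Random objects are \emph{jointly stationary} if their joint law is invariant under the translations of $\R^2$. Let $\cV$ be a stationary random closed subspace of some $\PW(S,S)$, with reproducing kernel $K_\cV$. Its \emph{mean dimension} is
\[
\dim\cV=\E\,K_\cV(0,0).
\]
For instance, $\dim\PW(s,u)=su$. This is the von Neumann dimension~\cite{Con} that underlies Landau's density theorems~\cite{Lan}. Invariant measures on configurations are also used in~\cite{Per} to study interpolation at the critical density. The subspaces and analytic sets below are obtained from the configuration by countable operations, and are measurable.

\begin{lemma}[Rank and Nullity]\label{lem:dim}
Let the subspaces $\cV,\cW$, the point process $X$ of finite intensity, and the bounded operator $A:\cV\to\ell_2(X)$ be jointly stationary.
\begin{enumerate}
\item[(i)] $\dim\cV-\dim\ker A$ is at most the intensity of $X$, with equality if $A$ has dense range.
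\item[(ii)] $\dim\overline{\cV+\cW}+\dim(\cV\cap\cW)=\dim\cV+\dim\cW$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=U|A|$, and let $\Pi$ be the projection onto the closure of the range. For $\nu\in X$, put $f_\nu=U^*e_\nu$. Then $\|f_\nu\|=\|\Pi e_\nu\|$ and
\[
\sum_\nu|f_\nu(z)|^2=K_\cV(z,z)-K_{\ker A}(z,z).
\]
By stationarity, the expected mass that the measures $|f_\nu|^2dz$ send into $Q=[0,1)^2$ equals the expected mass sent from the points in $Q$. Therefore
\begin{equation}\label{eq:mt}
\dim\cV-\dim\ker A=\E\sum_{\nu\in X\cap Q}\|\Pi e_\nu\|^2,
\end{equation}
which proves (i).

For (ii), let $X$ be an independent uniform shift of $S^{-1}\Z^2$. Let $A$ project onto $\cW^\perp$ and then sample on $X$. Sampling on $X$ is a multiple of an isometry of $\PW(S,S)$. So the restrictions of $A$ to $\cV$ and to $\overline{\cV+\cW}$ have kernels $\cV\cap\cW$ and $\cW$, and their ranges have the same closure. Apply~\eqref{eq:mt} to both.
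\end{proof}

For a stationary configuration $Z$, let $\cV(s,u)$ be the kernel of $\cS_Z$ in $\PW(s,u)$, and put
\[
\rk(s,u)=su-\dim\cV(s,u).
\]
By (ii), $\rk$ is nondecreasing in each variable. We will also need the following fact.
\begin{itemize}
\item[(C)] Suppose that subspaces of $\PW(t,u)$ are defined by a fixed stationary set of linear conditions, and that multiplication by $e^{2\pi i\eta y}$, $\eta\in\R$, preserves these conditions. Then their mean dimension $\phi(u)$ is convex in $u>0$.
\end{itemize}
Indeed, apply (ii) to two overlapping frequency intervals of length $u$. This gives $\phi(u+\delta)+\phi(u-\delta)\ge2\phi(u)$, and $\phi$ is monotone. In particular, $\rk(t,\cdot)$ is concave.

\begin{proposition}[Stationary Rank Estimate]\label{prop:stat}
For each $t'>\frac32$ there is $\gamma'>0$ such that every stationary configuration with node intensity $d$ satisfies $\rk(t',t')\ge(\frac12+\gamma')d$.
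\end{proposition}

\subsection{Separated Points on a Real Curve}

A real arc that crosses $\Diamond$ through its center has $\ell_1$ length at least $1$. The next lemma extends this bound to curves whose real part may be only a small oval or a single point. The missing length is supplied by their nonreal points.

\begin{lemma}[Length of a Curve]\label{lem:curve}
Let $D\subset\C^2$ be an analytic curve that contains the origin and is invariant under complex conjugation. Then
\begin{align*}
&\int_\R\#\{x\in\C:(x,y)\in D,\ (\Re x,y)\in\Diamond\}\,dy\\
{}+{}&\int_\R\#\{y\in\C:(x,y)\in D,\ (x,\Re y)\in\Diamond\}\,dx\ \ge\ 1 .
\end{align*}
\end{lemma}

\begin{proof}
The first two steps are explicit instances of Beurling's estimates of harmonic measure~\cite{Beu} and of the cross theorem for separately analytic functions~\cite{JP}. Let $\rho>0$, $I=(-\frac\rho2,\frac\rho2)$ and $\Sigma=I+i\R$.

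\emph{Step 1.} For each compact $A\subset I\setminus\{0\}$, we construct a positive harmonic function $\omega_A$ on $\Sigma\setminus A$. It will tend to $1$ at $\partial\Sigma$ and at infinity, and satisfy $\omega_A(0)\le1-|A|/\rho$.

Map $\Sigma$ onto the unit disc by $\zeta=\tan(\pi x/2\rho)$, and let $A'\subset(-1,1)$ be the image of $A$. Put
\begin{gather*}
k(s,\zeta)=\frac1{s-\zeta}+\frac\zeta{1-s\zeta},\\
\Psi(\zeta)=\exp\Big(-\frac12\int_{A'}\sgn(s)\,k(s,\zeta)\,ds\Big).
\end{gather*}
The kernel $k$ is purely imaginary when $|\zeta|=1$. Moreover,
\[
\Im k=\Im\zeta\,\big(|s-\zeta|^{-2}+|1-s\zeta|^{-2}\big),
\]
so $\int_{-1}^1|\Im k|\,ds=\pi$ for nonreal $\zeta$. Hence $\Psi$ has positive real part off $A'$ and has modulus $1$ on the unit circle. The function $\omega_A=\frac4\pi\Re\arctan\Psi$ is therefore positive and harmonic, and equals $1$ on the circle.

Write $|A|=(1-\varepsilon)\rho$. With $\vartheta=\pi x/\rho$ we have $d\zeta/\zeta=d\vartheta/\sin\vartheta$. Since $1/|\sin\vartheta|$ decreases with $|\vartheta|$,
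\[
-\log\Psi(0)\ge\int_{\pi\varepsilon/2}^{\pi/2}\frac{d\vartheta}{\sin\vartheta}=-\log\tan\frac{\pi\varepsilon}4 .
\]
This gives $\omega_A(0)\le\varepsilon$.

\emph{Step 2.} Let $E_1$ be the set of $x\in I$ such that $(x,y)\in D$ for some $y\in\Sigma$. Define $E_2$ symmetrically. We claim that
\begin{equation}\label{eq:cross}
|E_1|+|E_2|\ge\rho .
\end{equation}
Take compact sets $A\subset I\setminus E_1$ and $B\subset I\setminus E_2$. They avoid $0$, because $0\in D$. The function $\omega_A(x)+\omega_B(y)$ is harmonic on the curve $D\cap\Sigma^2$. Its lower limit is at least $1$ along every sequence that leaves the compact subsets of $\Sigma^2$. The curve has no compact component, so the minimum principle shows that the function is at least $1$ at the origin. By Step~1, $|A|+|B|\le\rho$. Inner regularity gives~\eqref{eq:cross}.

\emph{Step 3.} Conjugation lifts to the normalization of $D$, where its fixed set is a closed one-dimensional submanifold. So, up to a discrete set, $D\cap\R^2$ is a locally finite union of closed curves and properly immersed lines, whose crossings form a discrete set. Call one of these real curves \emph{long} if it is not contained in $\Diamond$. Let $\rho$ be the $\ell_1$ distance from the origin to the long curves, capped at $\frac12$.

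If $\rho<\frac12$, some long curve has a point of norm $\rho$ and leaves $\Diamond$ in both directions from it. Its length $\int(|dx|+|dy|)$ inside $\Diamond$ is at least $1-2\rho$. By the area formula, the long curves thus contribute at least $1-2\rho$ to the sum in the lemma. This finishes the proof if $\rho=0$.

If $\rho>0$, the square $I^2$ lies in $\Diamond$ and misses the long curves. For almost every $x\in E_1$, a corresponding point $(x,y)\in D$ either is nonreal or lies on a closed real curve inside $\Diamond$. In the first case its conjugate is also counted. In the second case the vertical line meets that closed curve at least twice. The same holds for $E_2$. These points contribute at least $2|E_1|+2|E_2|\ge2\rho$, and the total is at least $1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stat}}

The inequality is linear in the law of $Z$, so we may assume that $Z$ is ergodic. Fix $t$ with $\frac32<t<t'\le2t$, and write $\cV=\cV(t,t)$. Since $Z$ consists of two packings, $d\le4$. We will split $d=d_1+d_2$ and prove that
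\begin{align}
\rk(t,t)&\ge\tfrac12d+\tfrac12\big(t-\tfrac32\big)d_1,\label{eq:A}\\
\rk(t,2t)&\ge d_2.\label{eq:B}
\end{align}
If $\cV=\{0\}$, these hold with $d_1=d$ and $d_2=0$, because $t^2\ge2t-1=2+2(t-\frac32)$. By ergodicity, we may now assume that $\cV\ne\{0\}$ almost surely.

\emph{Step 1: the base curve.} The common zero set of $\cV$ in $\C^2$ is a proper analytic set that contains all the nodes. Let $D$ be the union of its one-dimensional components, possibly empty. It is jointly stationary with $Z$. It is also invariant under conjugation, since $\cV$ is invariant under $f\mapsto\overline{f(\bar z)}$. Let $d_1$ and $d_2$ be the intensities of the nodes on and off $D$.

For real $y$, let $a(y)$ be the lower density of $\{x\in\C:(x,y)\in D\}$. Define $b(x)$ symmetrically, and put
\[
a=\E\,a(0),\qquad b=\E\,b(0).
\]
These numbers play the role of the bidegree of $D$. A nonzero $f\in\cV$ vanishes identically on only countably many horizontal lines. Hence (J) and stationarity give $a(0)\le t$ almost surely, and likewise $b(0)\le t$. Exchanging the coordinates if necessary, we assume $b\le a$.

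The real parts of the points of $\{x\in\C:(x,0)\in D\}$ form a stationary point process on the line. Its intensity is at most $a$: apply Birkhoff's theorem to the points with $|\Im x|\le H$, and let $H\to\infty$. The same holds for $b$.

Now sum Lemma~\ref{lem:curve} over the points of $\Lambda\cap D$ in a large square, and take expectations. The translates of $\Diamond$ are disjoint, so $\Lambda\cap D$ has intensity at most $a+b$. The same is true of $\Lambda'\cap D$. Therefore
\begin{equation}\label{eq:d1}
d_1\le2(a+b).
\end{equation}

\emph{Step 2: the cost of the curve.} Let $\cU(u)$ be the space of $f\in\PW(t,u)$ that vanish on $D$. We claim that
\begin{equation}\label{eq:U}
\dim\cU(u)\le(t-a)(u-b)\qquad\text{for }u>b .
\end{equation}
Let $\varepsilon>0$. Let $(y_j)$ be an arithmetic progression of density $u-b+\varepsilon$ with an independent uniform offset. On each line $y=y_j$, place a progression of density $t-a(y_j)+\varepsilon$, again with an independent uniform offset. The union $X$ of these progressions is separated and jointly stationary with $Z$. Its intensity is $(t-a+\varepsilon)(u-b+\varepsilon)$. Almost surely, each line $y=y_j$ meets $D$ in a discrete set and $X\cap D=\emptyset$.

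Suppose that $f\in\cU(u)$ vanishes on $X$. The zeros of $f(\cdot,y_j)$ have lower density at least $t+\varepsilon$, so $f(\cdot,y_j)=0$ by (J). For all but countably many real $x$, no point $(x,y_j)$ lies on $D$. For such $x$, the zeros of $f(x,\cdot)$ have lower density at least $b(x)+u-b+\varepsilon$. Thus $f(x,\cdot)=0$ whenever $b(x)\ge b$.

Since $b(0)\ge b$ with positive probability, ergodicity shows that $\{x:b(x)\ge b\}$ almost surely has positive measure. Hence $f=0$. Lemma~\ref{lem:dim}(i), applied to sampling on $X$, gives~\eqref{eq:U} as $\varepsilon\to0$.

\emph{Step 3: the nodes off the curve.} Let $Af$ list the values of $f$ at the nodes off $D$, with $\partial_vf(\lambda)$ in place of the second value at a pair with $h=0$. We claim that $A$ has dense range on $\cU(2t)$.

Let $\lambda\notin D$ be the position of a node. It is an isolated common zero of $\cV$. Take $F\ne0$ in $\cV$. Then take $G\in\cV$ that does not vanish identically on any of the finitely many branches of $\{F=0\}$ at $\lambda$. So $\lambda$ is an isolated common zero of $F$ and $G$. For $z=(x,y)$ and $\zeta=(\xi,\eta)$, put
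\[
F_1=\frac{F(x,y)-F(\xi,y)}{x-\xi},\quad F_2=\frac{F(\xi,y)-F(\xi,\eta)}{y-\eta}.
\]
Define $G_1,G_2$ likewise, and let $H=F_1G_2-F_2G_1$. For a polynomial $\varphi$, consider the Grothendieck residue
\[
p(z)=\Res_{\zeta=\lambda}\frac{\varphi(\zeta)H(z,\zeta)\,d\xi\wedge d\eta}{F(\zeta)G(\zeta)} .
\]
We use two classical facts~\cite{AY,GH}. First, this residue is a finite linear combination of derivatives of the numerator at $\lambda$, and it vanishes on numerators in the local ideal $(F,G)$. Second, Weil's formula states that, for $z$ near $\lambda$,
\[
\varphi(z)=\frac1{(2\pi i)^2}\int\frac{\varphi(\zeta)H(z,\zeta)\,d\xi\wedge d\eta}{(F(\zeta)-F(z))(G(\zeta)-G(z))},
\]
where the integral is over the small cycle near $\lambda$ that defines the residue. The function $p$ has three properties.

\begin{enumerate}
\item \emph{$p\in\PW(t,2t)$.} As functions of $z$, $F_1$ and $G_1$ lie in $\PW(t,t)$. The functions $F_2$ and $G_2$ depend only on $y$, are bounded on $\R$, and have spectrum in $[-\frac t2,\frac t2]$. These bounds are locally uniform in $\zeta$, so they pass to the $\zeta$-derivatives.
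\item \emph{$p-\varphi\in(F,G)$ near $\lambda$.} Expand Weil's formula in powers of $F(z)$ and $G(z)$. The constant term is $p$.
\item \emph{$p\in(F,G)$ near every other point of $\C^2$.} We have $(x-\xi)F_1+(y-\eta)F_2=F(z)-F(\zeta)$, and likewise for $G$. By Cramer's rule, $(x-\xi)H$ and $(y-\eta)H$ are holomorphic combinations of $F(z)-F(\zeta)$ and $G(z)-G(\zeta)$. For $z\ne\lambda$ and $\zeta$ near $\lambda$, one of $x-\xi$ and $y-\eta$ is invertible. The terms containing $F(\zeta)$ or $G(\zeta)$ have zero residue.
\end{enumerate}

Each functional in $A$ annihilates the local ideal $(F,G)$, and $F=G=0$ on $D$. So $p\in\cU(2t)$, and $Ap$ equals $A\varphi$ at $\lambda$ and is zero elsewhere. The range of $A$ thus contains every finitely supported vector, as claimed.

Since $A$ vanishes on $\cV(t,2t)$, Lemma~\ref{lem:dim}(i) on $\PW(t,2t)$ gives~\eqref{eq:B}. Put
\[
\phi(u)=\dim\big(\cU(u)\cap\cV(t,u)\big).
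\]
The same lemma on $\cU(2t)$, together with~\eqref{eq:U}, gives
\begin{equation}\label{eq:2t}
\phi(2t)\le(t-a)(2t-b)-d_2 .
\end{equation}

\emph{Step 4: proof of~\eqref{eq:A}.} By (C), $\phi$ is convex. By~\eqref{eq:U}, $\phi(u)\to0$ as $u\downarrow b$. By the definition of $D$, $\phi(t)=\dim\cV$. Interpolating between $b$ and $2t$ with~\eqref{eq:2t} gives
\begin{equation}\label{eq:main}
\dim\cV\le(t-a)(t-b)-\frac{t-b}{2t-b}\,d_2 .
\end{equation}

Put $w=a+b$. If $w\ge2$, then $(t-a)(t-b)\le(t-1)^2$. So $\rk(t,t)\ge2t-1$, which implies~\eqref{eq:A} because $d_1\le d\le4$.

If $w\le2$, then $b\le w/2\le1$ and $2t-b\ge2$. Hence
\[
\frac{t-b}{2t-b}=\frac12-\frac b{2(2t-b)}\ge\frac12-\frac w8 .
\]
Using $ab\le w^2/4$ and $d_2\le4-d_1$ in~\eqref{eq:main}, we obtain
\begin{align*}
\rk(t,t)-\frac d2&\ge tw-\frac{w^2}4-\frac{d_1}2-\frac w8(4-d_1)\\
&=\Big(t-\frac32\Big)w+\Big(w-\frac{d_1}2\Big)\Big(1-\frac w4\Big).
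\end{align*}
By~\eqref{eq:d1}, $w\ge d_1/2$, and~\eqref{eq:A} follows. This identity is the source of the value $2t=3$.

\emph{Step 5: the strict gain.} Let $\varepsilon=\min(t-\frac32,\,t'/t-1)$, so that $0<\varepsilon\le1$. If $d_1\ge\varepsilon d/4$, then~\eqref{eq:A} and monotonicity give $\rk(t',t')\ge(\frac12+\frac{\varepsilon^2}8)d$. Otherwise, the concavity of $\rk(t,\cdot)$ and~\eqref{eq:B} give
\[
\rk(t',t')\ge\frac{t'}{2t}\,d_2\ge\frac{(1+\varepsilon)(1-\varepsilon/4)}2\,d\ge\Big(\frac12+\frac\varepsilon4\Big)d .
\]
So $\gamma'=\varepsilon^2/8$ works. \qed

\subsection{Return to Finite Configurations}

Fix $t>\frac32$. Let $\gamma'$ be given by Proposition~\ref{prop:stat} for this bandwidth, and put $\gamma=\gamma'/2$. Let $k_\nu$ and $k_0$ be the elements of $\PW(t,t)$ that represent $L_\nu$ and evaluation at the origin.

Suppose that Proposition~\ref{prop:rank} fails. Then for each $j$ there is a configuration $Z_j$ with $m_j$ nodes that has fewer than $(\frac12+\gamma)m_j$ singular values at least $1/j$. Let $\mathcal H_j$ be the span of the corresponding right singular vectors. Every $k_\nu$ of $Z_j$ is within $1/j$ of $\mathcal H_j$.

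The $Z_j$ may be very sparse, so we superpose copies of them. Fix a small $\delta>0$. Translate $M_j$ copies of $Z_j$ by independent uniform points of a square $Q_j$ of area $M_jm_j/\delta$. Take $M_j$ so large that the side of $Q_j$ exceeds $j$ times the diameter of $Z_j\cup\{0\}$, and also exceeds $j$. Delete every cell that is within $\ell_1$ distance $1$ of a node of another copy. A given cell is deleted with probability at most $4\delta$, and the remaining cells form a configuration.

Let $\Pi_j$ be the projection of $\PW(t,t)$ onto the orthogonal complement of the $M_j$ translates of $\mathcal H_j$. Finally, move the origin to an independent uniform point of $Q_j$. The diagonal of the reproducing kernel of a finite-dimensional space integrates to its dimension. Hence
\[
\E\langle\Pi_jk_0,k_0\rangle\ge t^2-(\tfrac12+\gamma)\delta .
\]
Moreover, $\|\Pi_jk_\nu\|\le1/j$ at every remaining node.

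The operators $0\le\Pi\le I$ form a compact metrizable set in the weak operator topology. So the joint laws of the configuration and of $\Pi_j$ converge along a subsequence. The limit $(Z,\Pi)$ is stationary, because the sides of the $Q_j$ tend to infinity. Its node intensity is at least $(1-4\delta)\delta$.

The vectors $k_\nu$ depend continuously in norm on the configuration, so $\langle\Pi k_\nu,k_\nu\rangle=0$ at every node of $Z$. Thus the range of $\Pi$ lies in $\cV(t,t)$, and $\Pi$ is dominated by the projection onto $\cV(t,t)$. It follows that
\[
(\tfrac12+2\gamma)(1-4\delta)\delta\le\rk(t,t)\le(\tfrac12+\gamma)\delta,
\]
where the first inequality is Proposition~\ref{prop:stat}. This is false for small $\delta$. \qed

\section{Conclusion and Future Work}\label{sec:concl}

For $N\times N$ moments and $\ell_1$ separation, the Fisher information and the nonlinear inverse problem are both uniformly stable exactly above three Rayleigh lengths. This is one more than on the line. The threshold comes from two geometric constraints, the density of a packing and the length of a curve through its points, and it lies outside the range of Beurling--Selberg minorants.

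Three questions are left open. Our use of compactness gives no explicit value of $C(\alpha)$. We give no efficient algorithm that works for every $\alpha>3$. Finally, we do not determine the thresholds for other geometries, such as the square with $\ell_\infty$ separation or the disc with Euclidean separation.

\end{document}
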